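\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bb}{\bm{b}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\SW}{\mathrm{SW}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Unique Equilibria and the Exact Price of Anarchy\\ in Strategic Network Negotiations}
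\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who negotiate a network of contracts can profit by misstating their beliefs. For $n$ mean-variance agents, of whom $s$ are strategic, Jalan and Chakrabarti reduced the Nash equilibria of this game to a linear system. They left open whether the system has a solution, and they asked for the price of anarchy. We prove that there is always exactly one equilibrium. This remains true with agent-specific covariances, prohibited edges, and arbitrarily correlated private information. We also determine the price of anarchy. Its worst-case value is exactly $m^2/(2m-1)$ with $m=\min\{n,s+1\}$, and it is bounded independently of $n$ when the correlation matrices are far from singular. Finally, we show that no-regret learners reach the equilibrium network. In the original model, a simple randomized procedure computes the equilibrium to accuracy $\epsilon$ in $O(n^3+sn^2\log(1/\epsilon))$ operations, against $O(n^3s^3)$ for Gaussian elimination on the linear system.
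\end{abstract}

\section{Introduction}

Financial and trade networks are built from bilateral contracts. The size and price of a contract depend on what the two parties say they expect from it. A firm that understates its interest may get a better price, at the cost of a smaller contract. Since firms hedge one contract with another, the effect of this choice spreads through the network.

Jalan and Chakrabarti~\cite{JC24} introduced a game that captures these incentives. Each agent in an arbitrary set $S$ reports a vector of expected returns, and the network is formed from the reports. Their main result~\cite[Theorem 3.7, Corollary 3.8, Algorithm 1]{JC24} identifies the Nash equilibria with the solutions of $n|S|$ linear equations. It allows for no solution, one solution, or infinitely many. It also assumes that all agents share a covariance matrix, that every pair can trade, and that strategic agents know everyone's true beliefs. Our first question is therefore:
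\begin{center}
(Q1) Do negotiations always have a unique equilibrium, even when beliefs are private?
\end{center}

The examples in~\cite{JC24} show that strategic behavior can hurt every strategic agent. They do not bound the damage, and the price of anarchy is posed there as an open problem~\cite[Section 7]{JC24}.
\begin{center}
(Q2) How much welfare can strategic negotiations destroy?
\end{center}

An equilibrium is a better prediction if agents can reach it. When everyone is strategic, the linear system has $n^4$ coefficients and Gaussian elimination takes order $n^6$ operations.
\begin{center}
(Q3) Can agents find the equilibrium quickly by adjusting their own positions?
\end{center}

\noindent We answer all three questions. Write $s=|S|$.

{\bf Existence and uniqueness.} Our main result is that the game has exactly one equilibrium, which we give in closed form (Theorem~\ref{thm:main}). In particular, the linear system of~\cite{JC24} is never singular. The theorem allows any covariances, any graph of permitted contracts, and any structure of private information.

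{\bf The exact price of anarchy.} We express the price of anarchy of every network setting through one eigenvalue (Theorem~\ref{thm:poa}), and we find the worst case of that eigenvalue (Theorem~\ref{thm:kappa}). The resulting price of anarchy is $(s+1)^2/(2s+1)$ for $s<n$ and $n^2/(2n-1)$ for $s=n$. Uniqueness and the bound $(s+1)^2/(2s+1)$ persist under convex limits on misreporting (Theorem~\ref{thm:restricted}).

{\bf Learning and fast computation.} In repeated play, the agents' regret bounds the squared distance to the equilibrium network (Theorem~\ref{thm:regret}). Moreover, $O(s\log(1/\epsilon))$ single-agent updates suffice for accuracy $\epsilon$, however ill-conditioned the covariances are. In the model of~\cite{JC24}, each update costs $O(n^2)$ operations (Theorem~\ref{thm:alg}).

\section{Background and Related Work}

{\bf Misreporting in networks.} The honest version of the contract model is due to Jalan, Chakrabarti and Sarkar~\cite{JCS24}. The closest work to ours is~\cite{JC24}. It proves that each utility is strictly concave in the agent's own report and that all Nash equilibria are pure. Its appendix lets agents hold distributions over the beliefs, but these distributions are commonly known and there are no private signals. We know of no later work that settles existence, uniqueness or the price of anarchy for this game. Misreporting games for opinion dynamics, which have different payoffs, are studied in~\cite{JP26,EF26}.

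{\bf Thin markets.} Anthropelos~\cite{Ant17} studies mean-variance traders who manipulate the intercepts of their demand functions in one central market; see also~\cite{AK17}. He finds a unique equilibrium whose inefficiency vanishes as the market grows. With bilateral contracts, we find that the worst-case inefficiency grows instead. Our first-order condition has the price-impact form familiar from Malamud and Rostek~\cite{MR17}, whose traders choose entire demand schedules.

{\bf Efficiency of equilibria.} Eigenvalue formulas for the price of anarchy are known in other quadratic games, including opinion formation~\cite{BKO15} and multi-product pricing~\cite{CJJ26}. The ratio $(s+1)^2/(2s+1)$ is the classical one for Cournot's $s$ monopolists who sell perfect complements under linear demand~\cite{Cou38}. We show that no contract network does worse than this market, and that for $s<n$ some come arbitrarily close.

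{\bf Monotone games and learning.} Uniqueness through monotonicity goes back to Rosen~\cite{Ros65}. The Hilbert space treatment of private information follows Radner~\cite{Rad62} and Ui~\cite{Ui16}. Our regret bound builds on the idea of social concavity from Even-Dar, Mansour and Nadav~\cite{EMN09}, and our algorithm is modeled on randomized coordinate methods~\cite{LL10,Nes12}. What lets us use these ideas with no assumption on the parameters is a description of the negotiation game by orthogonal projections.

\medskip\noindent
{\bf Notation.} Vectors are boldface, $[n]=\{1,\dots,n\}$ with $n\ge2$, and $\circ$ is the entrywise product. For self-adjoint operators, $A\preceq B$ means that $B-A$ is positive semidefinite. The adjoint of $A$ is $A^*$. For $N\succeq0$ we write $\|Z\|_N^2=\la Z,NZ\ra$. Equalities between random variables hold almost surely.

\medskip\noindent
{\bf Background: honest network formation.} We use the model of~\cite{JCS24}. Agent $i$ may trade with a nonempty set $J_i\subseteq[n]$, where $j\in J_i$ if and only if $i\in J_j$. A \emph{network} is a symmetric matrix $W$ of contract sizes supported on the permitted pairs. Let $\cW$ be the vector space of networks. Per-unit payments form a skew-symmetric matrix $P$, also supported on the permitted pairs. Let $\bw_i,\bp_i\in\RR^{J_i}$ be the permitted entries of the $i$th columns of $W$ and $P$.

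Agent $i$ has mean beliefs $\bmu_i\in\RR^{J_i}$, a covariance matrix $\Sigma_i\succ0$ indexed by $J_i$, and risk aversion $\gamma_i>0$. With $A_i:=2\gamma_i\Sigma_i$, her utility is
\begin{equation}\label{eq:utility}
g_i=\bw_i^T(\bmu_i-\bp_i)-\tfrac12\bw_i^TA_i\bw_i .
\end{equation}
We write $M=(\bmu_i)_{i\in[n]}$ and $\Gamma=\diag(\gamma_1,\dots,\gamma_n)$. The \emph{common model} is the case treated in~\cite{JC24}, where $J_i=[n]$ and $\Sigma_i=\Sigma$ for all $i$.

\begin{definition}[Stable point]
The pair $(W,P)$ is stable if, for every $i$, the vector $\bw_i$ maximizes~\eqref{eq:utility} over $\RR^{J_i}$ at the prices $\bp_i$.
\end{definition}

Let $C_i:\cW\to\RR^{J_i}$ be the column map $C_iW=\bw_i$. We equip $\cW$ with the \emph{risk inner product}
\[
\la Z,Z'\ra:=\sum_{i=1}^n (C_iZ)^TA_i(C_iZ').
\]
All norms, adjoints and projections on $\cW$ refer to it. Thus $C_i^*$ is defined by $\la C_i^*\bz,Z\ra=\bz^TC_iZ$. We need the stable point of~\cite{JCS24} in the following form. Proofs of this and all later statements are in the appendices.

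\begin{lemma}[Honest network]\label{lem:stable}
There is a unique stable point. Its network is $W^\circ=\sum_iC_i^*\bmu_i$ and its prices are $\bp_i=\bmu_i-A_iC_iW^\circ$. For any network $W$ and any payments, the social welfare is
\begin{equation}\label{eq:welfare}
\SW(W):=\sum_{i=1}^n g_i=\tfrac12\|W^\circ\|^2-\tfrac12\|W-W^\circ\|^2 .
\end{equation}
\end{lemma}

\section{Strategic Negotiations with Private Information}

We extend the game of~\cite{JC24} so that strategic agents need not know the beliefs of others.

\begin{definition}[Negotiation game]\label{def:game}
A \emph{setting} consists of $(J_i,\gamma_i,\Sigma_i)_{i\in[n]}$ and a set $S$ of $s\ge1$ strategic agents. It is commonly known. The beliefs $M$ are square-integrable random variables on a common probability space. The information of $k\in S$ is a sub-$\sigma$-algebra $\cI_k$ for which $\bmu_k$ is measurable.
\begin{enumerate}
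\item {\bf Strategy phase.} Each $k\in S$ picks a square-integrable, $\cI_k$-measurable deviation $\bdelta_k\in\RR^{J_k}$ and reports $\bmu_k+\bdelta_k$. Every other agent reports truthfully.
\item {\bf Contract phase.} The outcome is the stable point $(W',P')$ of the reported beliefs.
\end{enumerate}
Utilities are computed from the true beliefs. A profile $(\bdelta_k)_{k\in S}$ is an \emph{equilibrium} if no $k\in S$ can increase $\EE g_k$ by changing $\bdelta_k$.
\end{definition}

We speak of \emph{complete information} when $M$ is deterministic. The $\cI_k$ may contain private or shared random signals, so the definition includes mixed and correlated strategies.

\begin{definition}[Price impact]\label{def:impact}
For each agent $k$, let
\[
L_k:=C_kC_k^*,\qquad R_k:=L_k^{-1}-A_k,\qquad G_k:=C_k^*R_kC_k .
\]
Let $G:=\sum_{k\in S}G_k$. For a square-integrable random network $Z$, let $\cG Z:=\sum_{k\in S}G_k\,\EE[Z\mid\cI_k]$.
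\end{definition}

Here $L_k\succ0$ because $C_k$ is onto. If $k$ changes her report by $\bz$, her contracts change by $L_k\bz$ and her prices by $R_kL_k\bz$. So $R_k$ measures how prices move against her when she asks for larger contracts. We can now state the main result.

\begin{theorem}[Existence and uniqueness]\label{thm:main}
Every negotiation game has exactly one equilibrium. The operator $\cG$ is self-adjoint and positive semidefinite, and the equilibrium network and deviations are
\[
\hat W=(I+\cG)^{-1}W^\circ,\qquad \hat\bdelta_k=-R_k\,\EE[C_k\hat W\mid\cI_k]\quad(k\in S).
\]
\end{theorem}

The key fact is that $G_k+C_k^*A_kC_k$ is an orthogonal projection, while the operators $C_i^*A_iC_i$ sum to the identity. This forces $0\preceq G_k\preceq I$ for all values of the parameters.

\begin{corollary}[Complete information]\label{cor:complete}
With complete information, the equilibrium is deterministic and $\hat W=(I+G)^{-1}W^\circ$. In the common model, the matrix $T_S$ of~\cite[Algorithm 1]{JC24} is invertible for all $\Gamma,\Sigma$ and $S$. Hence that algorithm never reports that there is no equilibrium.
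\end{corollary}

\begin{corollary}[Independent beliefs]\label{cor:independent}
Suppose that $\bmu_1,\dots,\bmu_n$ are independent and that each strategic agent observes only her own beliefs. Let $(\bar\bdelta_k)$ be the complete-information equilibrium for $\EE M$. Then
\[
\hat\bdelta_k=\bar\bdelta_k-(I+R_kL_k)^{-1}R_kL_k(\bmu_k-\EE\bmu_k).
\]
\end{corollary}

In this case an agent needs only the means of the other agents' beliefs to negotiate optimally.

\section{Welfare with Multiple Strategic Actors}

By~\eqref{eq:welfare}, the honest network maximizes welfare. The \emph{price of anarchy} of a setting is the supremum of $\EE\,\SW(W^\circ)/\EE\,\SW(\hat W)$ over all beliefs and information structures with $\EE\,\SW(W^\circ)>0$. Define
\[
\kappa:=1+\lambda_{\max}(G),\qquad \varphi(x):=\frac{x^2}{2x-1}.
\]
The function $\varphi$ is increasing on $[1,\infty)$.

\begin{theorem}[Exact price of anarchy]\label{thm:poa}
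The price of anarchy of every setting equals $\varphi(\kappa)$. It is attained with complete information.
\end{theorem}

So private information never worsens the worst case. To bound $\kappa$, let $\theta\in(0,1]$ be the smallest eigenvalue among the correlation matrices of $\Sigma_1,\dots,\Sigma_n$.

\begin{theorem}[Worst-case settings]\label{thm:kappa}
Every setting satisfies
\[
\kappa\le\min\{n,\ s+1,\ 1+1/\theta\}.
\]
These bounds are sharp already in the common model with $\Gamma=I$:
\begin{enumerate}
\item For fixed $n$ and $1\le s\le n$, the supremum of the price of anarchy is $\varphi(\min\{n,s+1\})$.
\item For fixed $\theta\in(0,1]$ and unrestricted $n$ and $s$, the supremum is $\varphi(1+1/\theta)=\dfrac{(1+\theta)^2}{\theta(2+\theta)}$.
\end{enumerate}
\end{theorem}

Both lower bounds come from the following family, analyzed in Appendix~\ref{app:example}.

\begin{example}[One hedged portfolio]\label{ex:hedge}
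In the common model, take $0<\alpha\le\beta$, a unit vector $\bv$ with no zero entry, and
\[
\Gamma=I,\qquad \Sigma=\alpha\bv\bv^T+\beta(I-\bv\bv^T).
\]
\end{example}

\noindent
{\bf Near-perfect hedges can destroy almost all welfare.} When $\alpha\ll\beta$, the only low-risk networks are close to multiples of $\bv\bv^T$. All contracts then act as perfect complements. Any one agent can shrink the whole network, and each does so to improve her own prices. If everyone is strategic, only about a $2/n$ fraction of the welfare may remain.

\medskip\noindent
{\bf Without such hedges, the loss is bounded.} With uncorrelated contracts, $\theta=1$, and at least $3/4$ of the welfare remains for any number of strategic agents. The same fraction remains with one strategic agent and arbitrary correlations.

\medskip
Agents may also be limited in what they can plausibly claim. For instance, in~\cite[Proposition 4.2]{JC24} they may alter only certain entries of their beliefs. The next result covers such restrictions, as well as bounds on the size of a deviation.

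\begin{theorem}[Restricted positions]\label{thm:restricted}
In Definition~\ref{def:game}, require each $\bdelta_k$ to take values in a fixed closed convex set $\mathcal P_k\subseteq\RR^{J_k}$ containing $\bm 0$. Then there is exactly one equilibrium, and its network $W'$ satisfies $\EE\,\SW(W^\circ)\le\varphi(s+1)\,\EE\,\SW(W')$.
\end{theorem}

\section{Learning the Equilibrium from Repeated Negotiations}

Suppose that the game of Definition~\ref{def:game} is played with strategy profiles $\bdelta^1,\dots,\bdelta^T$, which produce networks $W^1,\dots,W^T$. The regret of $k\in S$ against fixed strategies is
\[
\mathrm{Reg}_k:=\sup_{\bdelta_k}\sum_{t=1}^T\EE\big[g_k(\bdelta_k,\bdelta^t_{-k})-g_k(\bdelta^t)\big].
\]
With complete information, a \emph{coarse correlated equilibrium} is a distribution over profiles, with finite second moments, under which no agent gains in expectation by switching to a fixed deviation.

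\begin{theorem}[Regret controls the network]\label{thm:regret}
Every sequence of strategy profiles satisfies
\[
\sum_{t=1}^T\EE\|W^t-\hat W\|^2\le2\sum_{k\in S}\mathrm{Reg}_k .
\]
With complete information, the only coarse correlated equilibrium is the point mass at $\hat\bdelta$.
\end{theorem}

Thus, under sublinear regret, the network is close to $\hat W$ in all but a vanishing fraction of rounds.

With complete information, Algorithm~\ref{alg:main} converges geometrically. In each step, one agent moves along the gradient of her own utility, scaled by a symmetric matrix $D_k$ such that
\begin{equation}\label{eq:precond}
D_k\preceq L_k\preceq2D_k .
\end{equation}
The choice $D_k=L_k-\frac12L_kA_kL_k$ is always valid, and it moves the agent halfway to her best response. The common model admits a cheaper choice.

\begin{algorithm}[ht]
\KwIn{A setting, beliefs $M$, matrices $D_k$ satisfying~\eqref{eq:precond}, and a number of steps $T$.}
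\KwOut{Deviations $(\bdelta_k)_{k\in S}$ and the resulting network $W'$.}
$W'\gets W^\circ$, and $\bdelta_k\gets\bm0$ for all $k\in S$\;
\For{$t=1,\dots,T$}{
draw $k\in S$ uniformly at random, and set $\bw\gets C_kW'$\;
$\bz\gets\frac14D_k^{-1}\big(L_k(A_k\bw-\bdelta_k)-\bw\big)$\;
$\bdelta_k\gets\bdelta_k+\bz$, and $W'\gets W'+C_k^*\bz$\;
}
\Return{$(\bdelta_k)_{k\in S}$, $W'$}
\caption{Randomized Renegotiation}\label{alg:main}
\end{algorithm}

\begin{theorem}[Fast computation]\label{thm:alg}
Let $\epsilon\in(0,1)$ and $T=\lceil4s\ln(2/\epsilon)\rceil$. In every setting with complete information, the output of Algorithm~\ref{alg:main} satisfies
\[
\EE\Big[\|W'-\hat W\|^2+\sum_{k\in S}(\bdelta_k-\hat\bdelta_k)^TL_k(\bdelta_k-\hat\bdelta_k)\Big]\le\epsilon\|W^\circ\|^2 .
\]
In the common model, for suitable $D_k$, the whole computation takes one eigendecomposition of a symmetric $n\times n$ matrix and $O(n^3+sn^2\log(1/\epsilon))$ further arithmetic operations.
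\end{theorem}

We count the eigendecomposition as $O(n^3)$ operations, as is customary. For $s=n$, the $O(n^6)$ cost of an exact solution by elimination is then replaced by $O(n^3\log(2/\epsilon))$ for an $\epsilon$-accurate one. Up to the logarithm, this is the usual cost of computing the honest network.

\section{Conclusions and Future Work}

Strategic contract negotiations always have one equilibrium, whatever the correlations, the permitted edges, and the information of the agents. Its worst-case welfare is governed by a single eigenvalue, for which we gave sharp bounds. Simple learning rules reach the equilibrium, and one of them gives a nearly cubic algorithm in the common model.

Some questions remain. With restricted positions and $s=n$, we do not know whether $\varphi(n+1)$ can be lowered to $\varphi(n)$. Like~\cite{JC24}, we let agents misreport only their means. It would be useful to bound the loss when they can also misreport covariances or risk aversions.

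\begin{thebibliography}{EMN09}
\bibitem[Ant17]{Ant17} M. Anthropelos. The effect of market power on risk-sharing. \emph{Mathematics and Financial Economics} 11 (2017). arXiv:1206.0384.
\bibitem[AK17]{AK17} M. Anthropelos and C. Kardaras. Equilibrium in risk-sharing games. \emph{Finance and Stochastics} 21 (2017). arXiv:1412.4208.
\bibitem[BKO15]{BKO15} D. Bindel, J. Kleinberg and S. Oren. How bad is forming your own opinion? \emph{Games and Economic Behavior} 92 (2015).
\bibitem[Bre11]{Bre11} H. Brezis. \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}. Springer, 2011.
\bibitem[CJJ26]{CJJ26} B. Chen, J. Jiang and S. Jasin. Decentralized multi-product pricing: diagonal dominance, Nash equilibrium, and price of anarchy. arXiv:2601.18117, 2026.
\bibitem[Cou38]{Cou38} A. Cournot. \emph{Recherches sur les principes math\'ematiques de la th\'eorie des richesses}. Hachette, 1838.
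\bibitem[EF26]{EF26} R. Ebrahimi and M. Franceschetti. Strategic opinion manipulation in multiplex networks. arXiv:2609.22524, 2026.
\bibitem[EMN09]{EMN09} E. Even-Dar, Y. Mansour and U. Nadav. On the convergence of regret minimization dynamics in concave games. \emph{STOC}, 2009, pp.~523--532.
\bibitem[JC24]{JC24} A. Jalan and D. Chakrabarti. Strategic negotiations in endogenous network formation. arXiv:2402.08779, version of September 2024.
\bibitem[JCS24]{JCS24} A. Jalan, D. Chakrabarti and P. Sarkar. Incentive-aware models of financial networks. \emph{Operations Research}, 2024. arXiv:2212.06808.
\bibitem[JP26]{JP26} A. Jalan and M. Papachristou. Opinion dynamics with multiple adversaries. \emph{ACM Web Conference}, 2026. arXiv:2502.15931.
\bibitem[LL10]{LL10} D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. \emph{Mathematics of Operations Research} 35 (2010).
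\bibitem[MR17]{MR17} S. Malamud and M. Rostek. Decentralized exchange. \emph{American Economic Review} 107 (2017), pp.~3320--3362.
\bibitem[Nes12]{Nes12} Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM Journal on Optimization} 22 (2012).
\bibitem[Rad62]{Rad62} R. Radner. Team decision problems. \emph{Annals of Mathematical Statistics} 33 (1962).
\bibitem[Ros65]{Ros65} J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. \emph{Econometrica} 33 (1965).
\bibitem[Ui16]{Ui16} T. Ui. Bayesian Nash equilibrium and variational inequalities. \emph{Journal of Mathematical Economics} 63 (2016).
\end{thebibliography}

\appendix
\section{Proofs}

Unless marked otherwise, sums over $k$ or $j$ range over $S$, and sums over $i$ range over $[n]$.

\subsection{Proof of Lemma~\ref{lem:stable}}

By strict concavity, $(W,P)$ is stable if and only if $\bp_i=\bmu_i-A_iC_iW$ for all $i$. Vectors $\bp_i\in\RR^{J_i}$ form a skew-symmetric matrix if and only if $\sum_i\bp_i^TC_iZ=0$ for all $Z\in\cW$. Substituting, $W$ is the network of a stable point if and only if $\la\sum_iC_i^*\bmu_i-W,Z\ra=0$ for all $Z$. This means $W=W^\circ$.

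Payments cancel in the sum of utilities. Hence $\SW(W)=\la W^\circ,W\ra-\frac12\|W\|^2$, which is~\eqref{eq:welfare}. \qed

\subsection{Proof of Theorem~\ref{thm:main} and its corollaries}

Define
\[
U_i:=\operatorname{range}(C_i^*)=(\ker C_i)^\perp,\qquad \Pi_i:=C_i^*L_i^{-1}C_i,\qquad N_i:=C_i^*A_iC_i .
\]
Then $G_i=\Pi_i-N_i$. All three operators are self-adjoint, map into $U_i$, and vanish on $U_i^\perp$.

\begin{lemma}[Projections]\label{lem:proj}
The operator $\Pi_i$ is the orthogonal projection onto $U_i$. Moreover,
\[
\sum_iN_i=I,\qquad 0\preceq N_i\preceq\Pi_i,\qquad 0\preceq G_i\preceq\Pi_i,\qquad R_i\succeq0 .
\]
\end{lemma}

\begin{proof}
The first claim follows from $\Pi_iC_i^*=C_i^*$. Since $\la Z,N_iZ'\ra=(C_iZ)^TA_i(C_iZ')$, we have $N_i\succeq0$ and $\sum_iN_i=I$. Thus $N_i\preceq I$, and so $N_i=\Pi_iN_i\Pi_i\preceq\Pi_i$. This gives the bounds on $G_i$. Finally, $(C_iZ)^TR_i(C_iZ)=\la Z,G_iZ\ra\ge0$, and $C_i$ is onto.
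\end{proof}

We describe the strategy of $k$ by $X_k:=-C_k^*\bdelta_k$. This is a linear bijection from $\RR^{J_k}$ to $U_k$. By Lemma~\ref{lem:stable}, a profile $X=(X_k)_{k\in S}$ produces the network $W'=W^\circ-\sum_kX_k$. Define
\begin{equation}\label{eq:F}
F_k:=X_k-G_kW'=-C_k^*(\bdelta_k+R_kC_kW')\in U_k .
\end{equation}

\begin{lemma}[Unilateral deviations]\label{lem:dev}
For every realization of the beliefs and the profile, and every $H\in U_k$,
\[
g_k(X_k+H,X_{-k})-g_k(X)=-\la F_k,H\ra-\tfrac12\la H,(I+G_k)H\ra .
\]
\end{lemma}

\begin{proof}
Let $\bw=C_kW'$. Agent $k$ pays the prices $\bmu_k+\bdelta_k-A_k\bw$. As in~\cite{JC24}, substituting into~\eqref{eq:utility} gives $g_k=-\bdelta_k^T\bw+\frac12\bw^TA_k\bw$. In our coordinates,
\[
g_k=\la X_k,W'\ra+\tfrac12\|W'\|_{N_k}^2 .
\]
Replacing $X_k$ by $X_k+H$ replaces $W'$ by $W'-H$. The utility changes by
\[
\la W'-N_kW'-X_k,H\ra-\|H\|^2+\tfrac12\|H\|_{N_k}^2 .
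\]
The claim follows because $(I-N_k)H=G_kH$ for $H\in U_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The quadratic term in Lemma~\ref{lem:dev} is nonpositive. So $X_k$ is a best response if and only if $\EE\la F_k,H\ra=0$ for every square-integrable, $\cI_k$-measurable $H$ with values in $U_k$. Since $F_k\in U_k$, this says that $\EE[F_k\mid\cI_k]=0$. Hence a profile is an equilibrium if and only if
\begin{equation}\label{eq:foc}
X_k=G_k\,\EE[W'\mid\cI_k]\qquad\text{for all }k\in S.
\end{equation}

Consider the Hilbert space of square-integrable random networks, with inner product $\EE\la\cdot,\cdot\ra$. On it, $\EE[\,\cdot\mid\cI_k]$ is an orthogonal projection that commutes with the deterministic operator $G_k^{1/2}$. Therefore $\cG=\sum_kG_k^{1/2}\,\EE[\,\cdot\mid\cI_k]\,G_k^{1/2}$ is bounded and self-adjoint, and
\begin{equation}\label{eq:order}
0\preceq\cG\preceq G ,
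\end{equation}
where $G$ acts pointwise. In particular, $I+\cG$ has a bounded inverse.

Summing~\eqref{eq:foc} over $k$ gives $W^\circ-W'=\cG W'$. So every equilibrium has $W'=\hat W$, and~\eqref{eq:foc} then determines the profile. Conversely, the strategies $\hat X_k:=G_k\EE[\hat W\mid\cI_k]$ are admissible and produce the network $W^\circ-\cG\hat W=\hat W$. Thus they satisfy~\eqref{eq:foc}. The formula for $\hat\bdelta_k$ follows from the injectivity of $C_k^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
The operators $\cG$ and $G$ agree on deterministic networks, so $(I+G)^{-1}W^\circ$ solves $(I+\cG)Z=W^\circ$. By~\cite[Corollary 3.8]{JC24}, the equilibria of the common model are exactly the solutions of a square linear system with matrix $T_S$. That system has exactly one solution, so $T_S$ is invertible.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:independent}]
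The matrix $I+R_kL_k=(L_k^{-1}+R_k)L_k$ is invertible. Write the proposed strategy as $\bar\bdelta_k+\bz_k$. Then $\bz_k$ is a mean-zero function of $\bmu_k$, and $\bz_k=-R_kL_k(\bmu_k-\EE\bmu_k+\bz_k)$. Let $\bar W$ be the equilibrium network for $\EE M$. By independence,
\[
\EE[C_kW'\mid\bmu_k]=C_k\bar W+L_k(\bmu_k-\EE\bmu_k+\bz_k).
\]
Multiplying by $-R_k$ gives $\bar\bdelta_k+\bz_k$. Hence~\eqref{eq:foc} holds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poa}}

By~\eqref{eq:order}, the spectrum of $\cG$ lies in $[0,\kappa-1]$. So the self-adjoint operator $I-(I+\cG)^{-1}$ has norm at most $1-1/\kappa$, and
\[
\EE\|W^\circ-\hat W\|^2\le(1-1/\kappa)^2\,\EE\|W^\circ\|^2 .
\]
Since $1-(1-1/\kappa)^2=1/\varphi(\kappa)$, equation~\eqref{eq:welfare} gives $\EE\,\SW(\hat W)\ge\EE\,\SW(W^\circ)/\varphi(\kappa)$.

For equality, let $Z$ be a top eigenvector of $G$ and take the deterministic beliefs $\bmu_i=A_iC_iZ$. Then $W^\circ=\sum_iN_iZ=Z$ and $\hat W=Z/\kappa$. \qed

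\subsection{Proof of the upper bounds in Theorem~\ref{thm:kappa}}

By Lemma~\ref{lem:proj}, $G\preceq sI$, so $\kappa\le s+1$. The same lemma gives
\[
I+G\preceq\sum_iN_i+\sum_iG_i=\sum_i\Pi_i\preceq nI ,
\]
so $\kappa\le n$.

For the third bound, fix $Z\in\cW$. Let $Z^{(k)}\in\cW$ agree with $Z$ in row $k$ and column $k$, and be zero elsewhere. Since $C_kZ^{(k)}=C_kZ$, we have $\Pi_kZ=\Pi_kZ^{(k)}$. Therefore
\[
\la Z,G_kZ\ra=\|\Pi_kZ\|^2-\|Z\|_{N_k}^2\le\|Z^{(k)}\|^2-\|Z\|_{N_k}^2=\sum_{i\in J_k\setminus\{k\}}(A_i)_{kk}Z_{ki}^2 .
\]
Let $\diag(A_i)$ be the diagonal part of $A_i$. The definition of $\theta$ gives $A_i\succeq\theta\diag(A_i)$. Summing over $k$, we get
\[
\la Z,GZ\ra\le\sum_i(C_iZ)^T\diag(A_i)(C_iZ)\le\|Z\|^2/\theta .
\]
Hence $\kappa\le1+1/\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:restricted}}

The following inequality will also be used to analyze Algorithm~\ref{alg:main}.

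\begin{lemma}[Strong monotonicity]\label{lem:mono}
Let $Y_k\in U_k$ for $k\in S$. Put $Y=\sum_kY_k$ and $\Xi=\|Y\|^2+\sum_k\|Y_k\|^2$. Then
\[
2\sum_k\la Y_k+G_kY,Y_k\ra\ge\Xi+\sum_k\|Y_k-N_kY\|^2 .
\]
\end{lemma}

\begin{proof}
Let $c=\sum_k\la N_kY,Y_k\ra$. The left side equals $2\Xi-2c$. Since $\sum_kN_k^2\preceq\sum_kN_k\preceq I$, we have $\sum_k\|Y_k-N_kY\|^2\le\Xi-2c$.
\end{proof}

We also use Stampacchia's theorem~\cite[Theorem 5.6]{Bre11}. Let $a$ be a bounded coercive bilinear form on a real Hilbert space, $\ell$ a bounded linear functional, and $\mathcal K$ a nonempty closed convex set. Then exactly one $x\in\mathcal K$ satisfies $a(x,x'-x)\ge\ell(x'-x)$ for all $x'\in\mathcal K$.

\begin{proof}[Proof of Theorem~\ref{thm:restricted}]
\emph{Existence and uniqueness.} Work in the Hilbert space of square-integrable profiles with $X_k\in U_k$. The admissible profiles form a product $\mathcal K$ of nonempty closed convex sets. By Lemma~\ref{lem:dev}, $X\in\mathcal K$ is an equilibrium if and only if
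\begin{equation}\label{eq:vi}
\EE\sum_k\la F_k,X_k'-X_k\ra\ge0\qquad\text{for all }X'\in\mathcal K .
\end{equation}
This is Stampacchia's inequality for
\[
a(X,X')=\EE\sum_k\Big\la X_k+G_k\sum_jX_j,\ X_k'\Big\ra,\qquad \ell(X')=\EE\sum_k\la G_kW^\circ,X_k'\ra .
\]
Lemma~\ref{lem:mono} gives $a(X,X)\ge\frac12\EE\sum_k\|X_k\|^2$. So there is exactly one equilibrium.

\emph{Welfare.} At this equilibrium, put $\bar X=\frac1s\sum_kX_k$, $Z=W'-\bar X$ and $Q_k=X_k-\bar X$. We use $\sum_kQ_k=0$ and the inequality $-\la N_kW',X_k\ra\le\frac14\|W'-X_k\|_{N_k}^2$ to get
\begin{align*}
-\sum_k\la F_k,X_k\ra&=\sum_k\la W'-X_k,X_k\ra-\sum_k\la N_kW',X_k\ra\\
&\le s\la Z,\bar X\ra-\sum_k\|Q_k\|^2+\tfrac14\sum_k\|Z-Q_k\|_{N_k}^2\\
&\le s\la Z,\bar X\ra+c_s\|Z\|^2 ,
\end{align*}
where $c_1=1/4$ and $c_s=1/3$ for $s\ge2$. For $s=1$, the last step holds because $Q_k=0$. For $s\ge2$, it follows from $\|Z-Q_k\|_{N_k}^2\le\frac43\|Z\|_{N_k}^2+4\|Q_k\|^2$ and $\sum_kN_k\preceq I$.

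Taking $X'=0$ in~\eqref{eq:vi} now gives $s\,\EE\la Z,\bar X\ra\ge-c_s\EE\|Z\|^2$. We have $W^\circ=Z+(s+1)\bar X$ and $2c_s(s+1)/s\le1$. Hence
\[
\EE\|W^\circ\|^2\ge(s+1)^2\,\EE\|\bar X\|^2+\Big(1-\frac{2c_s(s+1)}{s}\Big)\EE\|Z\|^2\ge(s+1)^2\,\EE\|\bar X\|^2 .
\]
Since $W^\circ-W'=s\bar X$, we obtain $\EE\|W^\circ-W'\|^2\le\big(\frac{s}{s+1}\big)^2\EE\|W^\circ\|^2$. Equation~\eqref{eq:welfare} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

For a profile $X$, let $Y_k=X_k-\hat X_k$ for $k\in S$, and let $Y_i=0$ for $i\notin S$. Then $Y:=\sum_kY_k=\hat W-W'$. Let $\hat F_k$ be the value of~\eqref{eq:F} at the equilibrium. At the profile $(\hat X_k,X_{-k})$, the value of~\eqref{eq:F} is $\hat F_k+G_k(Y-Y_k)$. Apply Lemma~\ref{lem:dev} at that profile with $H=Y_k$:
\begin{align*}
g_k(\hat X_k,X_{-k})-g_k(X)&=\la\hat F_k+G_k(Y-Y_k),Y_k\ra+\tfrac12\la Y_k,(I+G_k)Y_k\ra\\
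&=\la\hat F_k,Y_k\ra+\la Y,Y_k\ra+\tfrac12\big(\|Y-Y_k\|_{N_k}^2-\|Y\|_{N_k}^2\big).
\end{align*}
The last bracket would be zero for an honest agent. So we may sum it over all agents and use $\sum_iN_i=I$ to get
\begin{equation}\label{eq:identity}
\sum_k\big[g_k(\hat X_k,X_{-k})-g_k(X)\big]=\sum_k\la\hat F_k,Y_k\ra+\tfrac12\|Y\|^2+\tfrac12\sum_i\|Y-Y_i\|_{N_i}^2 .
\end{equation}
For a strategy profile, $Y_k$ is $\cI_k$-measurable and $\EE[\hat F_k\mid\cI_k]=0$. Thus the first sum on the right has mean zero. Taking expectations and summing over the rounds proves the regret bound.

With complete information, $\hat F_k=0$ and $\hat X_k$ is a fixed deviation. Under a coarse correlated equilibrium, the left side of~\eqref{eq:identity} therefore has nonpositive mean. It follows that $Y=0$ and $\|Y_k\|_{N_k}=0$ almost surely. The latter gives $C_kY_k=0$. Since $Y_k\in(\ker C_k)^\perp$, we conclude that $Y_k=0$. \qed

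\subsection{Proof of Theorem~\ref{thm:alg}}

We first check the general choice $D_k=L_k-\frac12L_kA_kL_k$. Lemma~\ref{lem:proj} gives $0\preceq L_kA_kL_k\preceq L_k$, which implies~\eqref{eq:precond}. By Lemma~\ref{lem:dev} and~\eqref{eq:F}, the gradient of $g_k$ in $\bdelta_k$ is
\begin{equation}\label{eq:grad}
C_kF_k=L_k(A_k\bw-\bdelta_k)-\bw,\qquad\text{where }\bw=C_kW' .
\end{equation}
The Hessian is $-(2L_k-L_kA_kL_k)=-2D_k$. So with this choice, the update is half the step to the best response.

For the common model, write $\Gamma^{-1/2}\Sigma\Gamma^{-1/2}=V\Lambda V^T$, with $V$ orthogonal and $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$. Let $B=\Gamma^{-1/2}V$, and let $\bb_k^T$ be the $k$th row of $B$. Define
\[
\Omega_{pq}:=\frac1{2(\lambda_p+\lambda_q)},\qquad \bm d_k:=\Omega(\bb_k\circ\bb_k).
\]
We represent a network $Z$ by the symmetric matrix $\tilde Z$ with $Z=B\tilde ZB^T$. Formula~\eqref{eq:L} below appears in the appendix of~\cite{JC24}. We rederive it and add the comparison with its diagonal term.

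\begin{lemma}[Common model]\label{lem:common}
We have $C_kZ=B\tilde Z\bb_k$. The network $C_k^*\bz$ is represented by $\Omega\circ(B^T\bz\bb_k^T+\bb_k\bz^TB)$. Moreover,
\begin{equation}\label{eq:L}
L_k=B\big(\diag(\bm d_k)+\Omega\circ(\bb_k\bb_k^T)\big)B^T ,
\end{equation}
and $D_k:=B\diag(\bm d_k)B^T$ satisfies~\eqref{eq:precond}.
\end{lemma}

\begin{proof}
The first formula is immediate. Since $B^T\Gamma B=I$ and $B^T\Sigma B=\Lambda$,
\[
\la Z,Z'\ra=2\tr(\Gamma Z\Sigma Z')=\sum_{p,q}(\lambda_p+\lambda_q)\tilde Z_{pq}\tilde Z'_{pq}.
\]
Comparing this with $\bz^TC_kZ=(B^T\bz)^T\tilde Z\bb_k$ gives the formula for $C_k^*$. Composing the two formulas gives~\eqref{eq:L}.

It remains to show that $0\preceq\Omega\circ(\bb_k\bb_k^T)\preceq\diag(\bm d_k)$. Write $b_p$ for the entries of $\bb_k$. For every $\bm x\in\RR^n$,
\begin{align*}
\bm x^T\big(\Omega\circ(\bb_k\bb_k^T)\big)\bm x&=\tfrac12\int_0^\infty\Big(\sum_px_pb_pe^{-\lambda_pt}\Big)^2dt\ge0,\\
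\bm x^T\big(\diag(\bm d_k)-\Omega\circ(\bb_k\bb_k^T)\big)\bm x&=\tfrac12\sum_{p,q}\Omega_{pq}(x_pb_q-x_qb_p)^2\ge0 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
\emph{Convergence.} For the current profile, let $Y_k=X_k-\hat X_k$, and define $Y$ and $\Xi$ as in Lemma~\ref{lem:mono}. Then $\Xi$ is the error in the statement of the theorem, and $F_k=Y_k+G_kY$.

Let $K_k=C_k^*D_k^{-1}C_k$. By~\eqref{eq:precond}, $\Pi_k\preceq K_k\preceq2\Pi_k$. With $K_k^{-1}$ denoting the inverse on $U_k$, the quantity
\[
\Psi:=\tfrac12\|Y\|^2+\sum_k\la Y_k,K_k^{-1}Y_k\ra
\]
satisfies $\Xi/2\le\Psi\le\Xi$.

By~\eqref{eq:grad}, an update by agent $k$ subtracts $\frac14K_kF_k$ from both $Y_k$ and $Y$. It therefore changes $\Psi$ by
\[
\Delta_k=-\tfrac14\la Y,K_kF_k\ra+\tfrac1{32}\|K_kF_k\|^2-\tfrac12\la Y_k,F_k\ra+\tfrac1{16}\|F_k\|_{K_k}^2 .
\]
We have $\|K_kF_k\|^2\le2\|F_k\|_{K_k}^2$. Also, $\Pi_kY=F_k-(Y_k-N_kY)$, so
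\[
\la Y,K_kF_k\ra\ge\tfrac12\|F_k\|_{K_k}^2-\tfrac12\|Y_k-N_kY\|_{K_k}^2\ge\tfrac12\|F_k\|_{K_k}^2-\|Y_k-N_kY\|^2 .
\]
The terms in $\|F_k\|_{K_k}^2$ cancel, which leaves
\[
\Delta_k\le\tfrac14\|Y_k-N_kY\|^2-\tfrac12\la Y_k,F_k\ra .
\]
Lemma~\ref{lem:mono} now gives $\sum_k\Delta_k\le-\Xi/4\le-\Psi/4$. Since $k$ is uniform on $S$, each step multiplies $\EE\Psi$ by at most $1-1/(4s)$.

Initially $Y_k=-G_k\hat W$. Using $G_k^2\preceq G_k$, the initial error is at most
\[
\|G\hat W\|^2+\la\hat W,G\hat W\ra\le\|(I+G)\hat W\|^2=\|W^\circ\|^2 .
\]
After $T$ steps, $\EE\Xi\le2e^{-T/(4s)}\|W^\circ\|^2\le\epsilon\|W^\circ\|^2$.

\emph{Running time.} In the common model, use the $D_k$ of Lemma~\ref{lem:common} and store $\tilde W'$ in place of $W'$. After the eigendecomposition, we compute $B$, $B^{-1}$, $\Omega$, all the $\bm d_k$, and
\[
\tilde W^\circ=\Omega\circ\big(B^T(M+M^T)B\big)
\]
in $O(n^3)$ operations. Here $M$ is the matrix with columns $\bmu_i$. By Lemma~\ref{lem:common}, each of $C_k$, $C_k^*$, $L_k$, $A_k$ and $D_k^{-1}$ can then be applied in $O(n^2)$ operations, without forming $L_k$ or $D_k$. So each step costs $O(n^2)$. Recovering $W'=B\tilde W'B^T$ at the end costs $O(n^3)$.
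\end{proof}

\section{Analysis of the Hedged Network (Example~\ref{ex:hedge})}\label{app:example}

We prove the sharpness claims of Theorem~\ref{thm:kappa}. By Theorem~\ref{thm:poa} and the continuity of $\varphi$, it suffices to make $\kappa$ approach the upper bounds.

\begin{lemma}\label{lem:lower}
In Example~\ref{ex:hedge}, with $r=\alpha/(\alpha+\beta)$,
\[
\kappa\ge1+\sum_{k\in S}\Big(\frac{v_k^2}{v_k^2+r(1-v_k^2)}-v_k^2\Big).
\]
\end{lemma}

\begin{proof}
Take $Z=\bv\bv^T$. Then $C_kZ=v_k\bv$, so $\|Z\|_{N_k}^2=2\alpha v_k^2$ and $\|Z\|^2=2\alpha$. In~\eqref{eq:L}, we may take $B$ orthogonal with first column $\bv$. This gives
\[
\bv^TL_k\bv=\frac{v_k^2}{2\alpha}+\frac{1-v_k^2}{2(\alpha+\beta)}=\frac{v_k^2+r(1-v_k^2)}{2\alpha}.
\]
By the Cauchy--Schwarz inequality, $\la Z,\Pi_kZ\ra=v_k^2\,\bv^TL_k^{-1}\bv\ge v_k^2/(\bv^TL_k\bv)$. The claim follows from $\kappa\ge1+\la Z,GZ\ra/\|Z\|^2$.
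\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}, Part 1]
Fix $\beta=1$ and let $\alpha\to0$. The bound of Lemma~\ref{lem:lower} tends to $1+s-\sum_{k\in S}v_k^2$. If $s=n$, this equals $n$. If $s<n$, we can choose $\bv$ with no zero entry and with $\sum_{k\in S}v_k^2$ arbitrarily small. The limit is then arbitrarily close to $s+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}, Part 2]
Take $S=[n]$, $v_k=1/\sqrt n$, $\alpha=\theta$ and $\beta=(n-\theta)/(n-1)$. Then $\Sigma$ has unit diagonal and smallest eigenvalue $\theta$. Lemma~\ref{lem:lower} gives
\[
\kappa\ge\frac{n}{1+(n-1)\theta/(\theta+\beta)} .
\]
As $n\to\infty$, we have $\beta\to1$, and the right side tends to $1+1/\theta$.
\end{proof}

\end{document}
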